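# How many bits does distributed quantum inner product estimation need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two laboratories holding $k$ copies each of unknown $d$-dimensional states $\rho,\sigma$ can estimate $\mathrm{Tr}(\rho\sigma)$ within $\varepsilon$ over a classical channel once $k\gtrsim\max\{1/\varepsilon^2,\sqrt d/\varepsilon\}$. Anshu, Landau and Liu showed that this threshold is the same for simultaneous, one-way and interactive communication. We ask how many bits must cross the channel, and find that this quantity does depend on interaction. For $\varepsilon\ge d^{-1/2}$ and $K=\max\{1,d/k\}$, the optimal cost with $r$ messages is $\Theta(\varepsilon^{-2}K\log^{(r)}K)$, where $\log^{(r)}$ is the $r$-fold logarithm and the constants are independent of $r$. At higher precision the gap is polynomial. One message costs $\Theta(\sqrt d/\varepsilon)$ bits and two or more cost $\Theta((d/\varepsilon)^{2/3})$, until these quantities reach $d^2$. Non-adaptive single-copy measurements attain all of these bounds, and the lower bounds allow arbitrary local quantum operations. The main tool is a bound, independent of the number of modes, on how well a short classical conversation can detect correlation between two thermal states.

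## 1 Introduction

Alice holds $\rho^{\otimes k}$ and Bob holds $\sigma^{\otimes k}$, where $\rho$ and $\sigma$ are unknown states on $\mathbb C^d$. They share randomness and a classical channel, and want to learn $f=\mathrm{Tr}(\rho\sigma)$ within $\pm\varepsilon$. This task underlies cross-platform verification [EVB+20]. Anshu, Landau and Liu [ALL22] proved that its sample complexity is $\Theta(\max\{1/\varepsilon^2,\sqrt d/\varepsilon\})$, whatever the measurements and whatever the pattern of communication.

That result treats the channel as free. Its protocol transmits every measurement outcome, so the transcript is exponentially long in the number of qubits. Yet if the players knew their states, constantly many bits would give constant accuracy. Is a long transcript unavoidable when copies are scarce? And is interaction still useless once bits are counted?

We answer both questions. Let $\mathrm{CC}_r$ be the least number of bits with which the task can be solved using $k$ copies per player and at most $r$ messages. Let $\mathrm{CC}_\parallel$ be the same quantity for simultaneous messages to a referee. Put $\log^{(0)}x=x$, $\log^{(j+1)}x=\max\{1,\log_2\log^{(j)}x\}$ and $\log^{(\infty)}x=1$.

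**Theorem (Main result).** *There is a constant $C$ such that the following holds for $d\ge C$ and $k\ge C\max\{1/\varepsilon^2,\sqrt d/\varepsilon\}$. Let $K=\max\{1,d/k\}$.*

*(a) For $d^{-1/2}\le\varepsilon\le1/4$ and $1\le r\le\infty$,*
$$\mathrm{CC}_r=\Theta\!\left(\frac{K\log^{(r)}K}{\varepsilon^2}\right).$$

*(b) For $d^{-3/2}\le\varepsilon\le d^{-1/2}$ we have $\mathrm{CC}_1=\Theta(\sqrt d/\varepsilon)$. For $d^{-2}\le\varepsilon\le d^{-1/2}$ and $2\le r\le\infty$ we have $\mathrm{CC}_r=\Theta((d/\varepsilon)^{2/3})$.*

*Both formulas for $\mathrm{CC}_1$ also hold for $\mathrm{CC}_\parallel$. All implied constants are universal, and all upper bounds use only non-adaptive single-copy measurements.*

The theorem can be read in several ways.

- **As a tradeoff.** For $k\le d$ and unlimited interaction, copies times bits is $\Theta(d/\varepsilon^2)$. In this range a sample-optimal protocol must send $\Omega(1)$ bits per copy. A transcript of length $\mathrm{polylog}(d)$ forces $k\ge d/\mathrm{polylog}(d)$, nearly the cost of pure-state tomography.

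- **As a separation of the settings in [ALL22].** Multi-copy measurements still give no advantage, and one-way communication is no better than simultaneous messages. Interaction does help. In part (a), $\log^*K-O(1)$ messages are necessary and sufficient to obtain its full benefit. At $\varepsilon=d^{-3/2}$, a single reply lowers the cost from order $d^2$ to order $d^{5/3}$.

- **Beside other quantum communication constraints.** The works [AS24, GHYZ24] limit the qubits exchanged in this task and leave classical bits free. The work [CDSW26] limits both, for state certification by many one-way senders who hold one copy each. For our question, the only earlier lower bound we know is $\Omega(\min\{d,1/\varepsilon^2\})$. It follows from Gap-Hamming [CR12] and does not involve $k$.

- **Beside classical estimation.** Tradeoffs between samples and bits are known for collision probability in streams [CMVW16] and for two-party closeness testing [AMN19]. Iterated logarithms govern sparse set disjointness [HW07, ST13]. Interaction does not help in estimating a Gaussian correlation [HLPS19], but saves a logarithm for sparse Bernoulli sources [Liu21]. For diagonal states with unlimited samples, our task costs only $\tilde O(\varepsilon^{-2/3})$ bits [GMR+25]. Our protocols borrow from these works, as noted below. Their lower bounds do not give part (a), because our players may choose collective measurements in response to the conversation.

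## 2 Overview

**Definition 1 (Protocols).** In an $r$-message $c$-bit protocol the players share randomness but no entanglement. Starting with Alice, they alternately send $r$ prefix-free classical messages, possibly empty, whose total length is always at most $c$. They may apply any local quantum operations and keep any quantum memory. The receiver of the last message then measures and outputs. The protocol solves $\mathrm{IP}_\varepsilon$ if, for all $\rho,\sigma$, the output is within $\varepsilon$ of $f$ with probability at least $2/3$.

We also use the decision problem DIPE of [ALL22]. There the players hold copies either of one Haar-random pure state or of two independent ones, and must say which.

Throughout, $d$ exceeds a large constant and $\log=\log_2$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. By induction on $r$, $\log^{(r)}(Cx)\le C\log^{(r)}x$ for $C\ge2$. So constant factors in $K$ are harmless, uniformly in $r$.

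### 2.1 Protocols with few bits

The algorithm of [EVB+20, ALL22] measures both states in a shared random basis and counts collisions. With surplus copies, it is enough to count collisions among the first $K^2/\varepsilon^2$ basis vectors. Each player has about $K/\varepsilon^2$ outcomes there, and listing one costs about $\log K$ bits. Interaction lets the players discard most non-colliding outcomes before listing the rest.

**Theorem 1.** *The upper bounds in part (a) hold.*

### 2.2 Lower bounds from thermal states

A coherent state $|\alpha\rangle$ with $\alpha\in\mathbb C^M$ contains a Poisson number of copies of the pure state $\alpha/|\alpha|$. If $\alpha$ is Gaussian, the average state is a product of thermal states. This suggests the following problem.

**Definition 2 (Correlated thermal states).** For $0\le s\le N$, let $(\alpha_i,\beta_i)_{i\le M}$ be i.i.d. circularly symmetric complex Gaussian pairs with $\mathbb E|\alpha_i|^2=\mathbb E|\beta_i|^2=N$ and $\mathbb E\,\alpha_i\bar\beta_i=s$. Put
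$$\Omega_{N,s}=\mathbb E\,|\alpha\rangle\langle\alpha|\otimes|\beta\rangle\langle\beta|.$$

**Theorem 2.** *Let $p(s)$ be the probability that an $r$-message $c$-bit protocol accepts $\Omega_{N,s}$, and let $K_N=\max\{1,1/N\}$. For every $M$ and every $\theta\in[0,1]$,*
$$|p(\theta N)-p(0)|\le24\,\theta\sqrt{\frac{c}{K_N\log^{(r)}K_N}}.$$

A shared random displacement reduces this to bounding the derivative at $s=0$, where the input is a product state. There a transcript defines one bosonic state for each player. The derivative is controlled by the first and second moments of these two states, and a short transcript can move the moments only a little. Taking $N$ of order $k/d$ and $\theta$ of order $\varepsilon$ gives the next result.

**Theorem 3.** *For every $k$ and $d^{-1/2}\le\varepsilon\le1/4$, solving $\mathrm{IP}_\varepsilon$ with $r$ messages takes $\Omega(\varepsilon^{-2}K\log^{(r)}K)$ bits, even for pure states. Solving DIPE with probability $0.6$ takes $\Omega(K\log^{(r)}K)$ bits.*

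### 2.3 High precision

When $\varepsilon<d^{-1/2}$, the players can afford to exchange coarse approximations of their states. What remains is an inner product of two small residuals, together with two cross terms. With two messages, each cross term can be estimated locally. With one message, a cross term has to be estimated over the channel, and it dominates the cost.

**Theorem 4.** *The upper and lower bounds in part (b) hold. The lower bounds hold for every $k$.*

Since Bob can act as the referee, $\mathrm{CC}_1\le\mathrm{CC}_\parallel$. Theorems 1, 3 and 4 therefore imply the main result.

## 3 Discussion

A one-way message can be viewed as a stored record. Suppose a device is measured today and compared next year with another, using $k$ copies on each occasion. The smallest classical record that permits this has $\mathrm{CC}_1$ bits, apart from the random seed.

Below the ranges of $\varepsilon$ in part (b), the cost lies between $\Omega(d^2)$ and $O(d^2\log(1/\varepsilon))$. The lower bound follows by monotonicity. The upper bound follows by sending the averaged classical shadows of [ALL22, Appendix D]. We do not determine this last logarithm. We also leave open how a limited amount of shared entanglement changes the tradeoff.

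## 4 Inner product estimation with few bits

### 4.1 Sketches in a random basis

Let $U=(u_1,\dots,u_d)$ be a Haar-random orthonormal basis. For Hermitian $H$, write $H_i=\langle u_i|H|u_i\rangle$.

**Definition 3.** A random vector $x\in\mathbb R^d$ is a *sketch of the Hermitian matrix $X$ at scale $a$* if

- $|\mathrm{Tr}X|\le a$ and $\|X\|_2\le a$;
- $\mathbb E[x_i\mid U]=X_i$;
- $\mathrm{Cov}(x\mid U)\le\mathrm{diag}(v_1,\dots,v_d)$, where $\mathbb E v_i^2\le a^4/d^4$.

**Lemma 1.** *Let $x,y$ be sketches of $X,Y$ at scales $a,a'$, independent given $U$. For $1\le b\le d$, the variable*
$$Z_b(x,y)=\frac{d(d+1)}b\sum_{i\le b}x_iy_i$$
*has mean $\mathrm{Tr}X\,\mathrm{Tr}Y+\mathrm{Tr}(XY)$ and variance $O(a^2a'^2/b)$.*

This extends the variance calculation of [ALL22]. The proof is in Appendix A.

Measure $m$ copies of $\rho$ in the basis $U$, and let $\hat p$ be the vector of empirical frequencies. Then
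$$\mathrm{Cov}(\hat p\mid U)\le\mathrm{diag}(\rho_i/m),\qquad\mathbb E\rho_i^2\le2/d^2.\tag{1}$$
So for $m\le d$, the vector $\hat p$ is a sketch of $\rho$ at scale $\sqrt{2d/m}$.

### 4.2 Analysis of the protocol

For a large constant $C_0$, set
$$m=\min\{d,\lfloor k/C_0\rfloor\},\qquad\kappa=d/m,\qquad b=\lceil\kappa^2/\varepsilon^2\rceil,\qquad w=b/\kappa.$$
If $C\ge2C_0$, the hypotheses of part (a) give $m\ge\sqrt d/\varepsilon$, and hence $b\le d$. Also $\kappa=\Theta(K)$ and $\kappa\le w=O(K/\varepsilon^2)$.

> **Algorithm 1.**
> 1. Each player measures $m$ copies in a shared random basis. They obtain frequencies $\hat p$ and $\hat q$.
> 2. They compute $Z_b(\hat p,\hat q)-1$ using Lemma 2.
> 3. They output the average of $C_0$ independent runs, executed in parallel.

The next lemma adapts the sieve of Håstad and Wigderson [HW07], with the rapidly decreasing densities of Sağlam and Tardos [ST13].

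**Lemma 2.** *$Z_b(\hat p,\hat q)$ can be computed exactly with at most $r$ messages and $O(w\log^{(r)}\kappa)$ expected bits. With simultaneous messages, $O(w\log^{(1)}\kappa)$ expected bits suffice.*

*Proof.* Let $S,T\subseteq[b]$ be the sets of outcomes in $[b]$ seen by Alice and by Bob. Each player has $w$ such outcomes in expectation, counted with multiplicity. Moreover,
$$\mathbb E|S\cap T|\le m^2b\,\frac{1+f}{d(d+1)}\le\frac{2w}\kappa.$$

Encode a positive integer $g$ with at most $2\log g+1$ bits. To list a subset $S'\subseteq S$, encode the gaps between its elements, and give its size and the multiplicities in unary. The gaps sum to at most $b$, and $\log g\le\log\kappa+g/\kappa$. So the expected length of the list is
$$O(\mathbb E|S'|\log\kappa+w).\tag{2}$$
This settles the one-message and simultaneous cases.

Replace $r$ by the largest $r'\le r$ with $\log^{(r')}\kappa\ge4$, or by $1$ if there is none. This changes $\log^{(r)}\kappa$ by a factor of at most $16$. We may thus assume that $r\ge2$ and that $\lambda_j=\log^{(r+1-j)}\kappa$ satisfies
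$$\lambda_1\ge4,\qquad\lambda_{j+1}=2^{\lambda_j},\qquad\lambda_r=\log\kappa.$$

Each player keeps a current set, initially $S$ or $T$. For message $j<r$, they read from the shared randomness a fresh sequence of subsets of $[b]$. Each subset contains each element independently with probability $\lambda_{j+1}^{-2}$. The sender transmits the index of the first subset containing the sender's current set $S'$. The receiver intersects their own current set with that subset. In message $r$, the sender lists the current set with multiplicities. No element of $S\cap T$ is ever removed, so the final receiver can compute $Z_b$.

The index in message $j<r$ is geometric with mean $\lambda_{j+1}^{2|S'|}$. Given $S'$, its expected length is therefore at most $4\lambda_j|S'|+1$. Each of the receiver's elements outside $S\cap T$ survives with probability $\lambda_{j+1}^{-2}$. Hence the sender of message $j\ge2$ has a set of expected size at most
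$$2w/\kappa+w/\lambda_j^2\le3w/\lambda_j^2.$$
Together with (2), this bounds the total expected length by
$$O\Big(w\lambda_1+\sum_{j\ge2}w/\lambda_j+w+r\Big)=O(w\lambda_1),$$
where we used $r\le\kappa\le w$. ∎

*Proof of Theorem 1.* By Lemma 1, each run is unbiased and has variance $O(\kappa^2/b)=O(\varepsilon^2)$. For large $C_0$, the average is within $\varepsilon$ of $f$ with probability $0.95$. Abort if a player's total communication would exceed $100$ times the bound on its expectation. By Markov's inequality, this makes the length bound worst-case at a cost of $0.02$ in success probability. ∎

## 5 Lower bounds against interactive protocols

### 5.1 Lower bound for any number of messages

Let $a_1,\dots,a_M$ be the annihilation operators. Let $\tau$ be the $M$-mode thermal state with mean photon number $n>0$ per mode, so that $\Omega_{n,0}=\tau\otimes\tau$. With $L=\ln(1+1/n)$,
$$-\ln\tau=M\ln(n+1)+L\sum_ia_i^\dagger a_i.\tag{3}$$

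Fix an $r$-message $c$-bit protocol and fix its shared randomness. Name the players so that Alice sends the last message. Each partial transcript $t$ has a POVM element $A_t\otimes B_t$ with $0\le A_t,B_t\le I$. If Alice speaks next, then $\sum_uA_{tu}=A_t$ and $B_{tu}=B_t$, and symmetrically for Bob. Discarding transcripts whose element is zero, define the states
$$\omega_A=\frac{\tau^{1/2}A_t\tau^{1/2}}{\mathrm{Tr}(A_t\tau)},\qquad\omega_B=\frac{\tau^{1/2}B_t\tau^{1/2}}{\mathrm{Tr}(B_t\tau)}.$$
Expectations over transcripts refer to the input $\tau\otimes\tau$. The following facts hold after any number of messages.

1. A message leaves the receiver's $\omega$ unchanged, and preserves the sender's $\omega$ in conditional expectation.
2. $\mathbb E\,\omega_A\otimes\omega_B=\tau\otimes\tau$.
3. $\mathbb E[D(\omega_A\|\tau)+D(\omega_B\|\tau)]\le c\ln2$.

The first two are immediate from the definitions. For the third, $\omega_A\le\tau/\mathrm{Tr}(A_t\tau)$ gives $D(\omega_A\|\tau)\le-\ln\mathrm{Tr}(A_t\tau)$. The two divergences therefore sum to at most $-\ln\Pr[t]$, and there are at most $2^c$ transcripts. The same operator inequality shows that all moments below are finite.

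To a state $\omega$ associate a vector and two $M\times M$ matrices,
$$\mu_i=\mathrm{Tr}(\omega a_i),\qquad G_{ij}=\mathrm{Tr}(\omega a_j^\dagger a_i),\qquad\Gamma=G-\mu\mu^\dagger\ge0.$$
For $\tau$ these are $\mu=0$ and $G=\Gamma=nI$. The quantity to be controlled, evaluated after the last message, is
$$F=\mathbb E\,\mu_A^\dagger G_B\,\mu_A.$$

**Lemma 3.** *The probability of accepting $\Omega_{n,s}$ has derivative at $s=0$ of absolute value at most $2\sqrt F/(n(n+1))$.*

*Proof.* The logarithmic derivative of the density of $(\alpha,\beta)$ at $s=0$ is $2\,\mathrm{Re}(\beta^\dagger\alpha)/n^2$. Also,
$$\mathbb E\,\alpha_i|\alpha\rangle\langle\alpha|=a_i\tau=\sqrt{\tfrac n{n+1}}\;\tau^{1/2}a_i\tau^{1/2}.$$
Append Bob's decision to the transcript, and let $\mu_B',G_B'$ be his moments afterwards. By the two identities above, the derivative equals
$$\frac2{n(n+1)}\,\mathbb E\big[\mathbf 1_{\rm accept}\,\mathrm{Re}(\mu_B'^\dagger\mu_A)\big].$$
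We have $|\mu_B'^\dagger\mu_A|^2\le\mu_A^\dagger G_B'\mu_A$, whose expectation is $F$ by Fact 1. Now apply Cauchy–Schwarz. ∎

Next we relate moments to relative entropy. Define the convex function
$$\delta(x)=x\ln\frac xn-(x+1)\ln\frac{x+1}{n+1},\qquad\delta'(x)=\ln\frac{x(n+1)}{n(x+1)}.$$

**Lemma 4.** *Every state $\omega$ of finite energy satisfies*
$$D(\omega\|\tau)\ge\mathrm{Tr}\,\delta(G),\qquad D(\omega\|\tau)\ge L|\mu|^2+\mathrm{Tr}\,\delta(\Gamma).$$
*Moreover, $\delta(x)\ge(\sqrt x-\sqrt n)^2/(n+1)$ for all $x\ge0$.*

*Proof.* A single mode with mean photon number $x$ has entropy at most $\eta(x)=(x+1)\ln(x+1)-x\ln x$. Diagonalize $G$ by a unitary change of modes. Subadditivity then gives $S(\omega)\le\mathrm{Tr}\,\eta(G)$. Displacing by $-\mu$ first gives $S(\omega)\le\mathrm{Tr}\,\eta(\Gamma)$. By (3),
$$D(\omega\|\tau)=-S(\omega)+M\ln(n+1)+L\,\mathrm{Tr}\,G.$$
Both bounds follow, since $\delta(x)=-\eta(x)+\ln(n+1)+Lx$.

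In the last claim, both sides vanish at $x=n$. For $x\ge n$, the inequality $\ln y\ge1-1/y$ gives
$$(n+1)\delta'(x)\ge1-n/x\ge1-\sqrt{n/x},$$
and we integrate. For $x\le n$, we have $\delta''(y)\ge1/((n+1)y)$ on $[x,n]$ and $\delta'(n)=0$. Hence
$$(n+1)\delta(x)\ge x\ln(x/n)-x+n\ge(\sqrt x-\sqrt n)^2,$$
using $\ln(x/n)\ge2(1-\sqrt{n/x})$. ∎

The next lemma plays the role that the symmetric data processing inequality plays in [HLPS19, Liu21].

**Lemma 5.** $F\le2n(n+1)c$.

*Proof.* By Fact 2, $\mathbb E\,\mathrm{Tr}(G_AG_B)=Mn^2$. Since $\mu_A\mu_A^\dagger=G_A-\Gamma_A$ and $G_B\ge\Gamma_B$,
$$F\le Mn^2-\mathbb E\,\mathrm{Tr}(\Gamma_A\Gamma_B).\tag{4}$$
Expanding $\|\sqrt{\Gamma_A}\sqrt{\Gamma_B}-nI\|_2^2\ge0$ gives
$$\begin{aligned}Mn^2-\mathrm{Tr}(\Gamma_A\Gamma_B)&\le2n\big(Mn-\mathrm{Tr}(\sqrt{\Gamma_A}\sqrt{\Gamma_B})\big)\\&=n\big(2Mn-\mathrm{Tr}\,\Gamma_A-\mathrm{Tr}\,\Gamma_B+\|\sqrt{\Gamma_A}-\sqrt{\Gamma_B}\|_2^2\big).\end{aligned}$$
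Fact 2 also gives $\mathbb E\,\mathrm{Tr}\,\Gamma_A=Mn-\mathbb E|\mu_A|^2$, and likewise for Bob. Therefore
$$F\le n\sum_{P\in\{A,B\}}\mathbb E\Big[|\mu_P|^2+2\|\sqrt{\Gamma_P}-\sqrt n\,I\|_2^2\Big].$$
By Lemma 4 and $L\ge1/(n+1)$, the bracket is at most $2(n+1)D(\omega_P\|\tau)$. Fact 3 finishes the proof. ∎

### 5.2 Lower bound for few messages

For $F$ to approach the bound of Lemma 5, Alice's last message must point along modes where Bob's matrix $G$ is already far above $n$. Raising $G$ that far is expensive. It pays only on modes that Alice had raised earlier, and so on back to the first message. Each step of this argument takes one logarithm.

**Lemma 6.** *Let $\ell_j=\log^{(j)}(1/n)$. If $\ell_r\ge16$, then $F\le8nc/\ell_r$.*

*Proof.* Let $G_j$ be the matrix $G$ of the sender of message $j$, just after that message. Set $G_0=G_{-1}=nI$. By Fact 1, the other player's matrix at that time is $G_{j-1}$, and
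$$\mathbb E[G_j\mid\text{first }j-1\text{ messages}]=G_{j-2}.\tag{5}$$

Write $(\cdot)_+$ for the positive part. If $4\le T\le1/n$, then $\delta'(nT)\ge\ln(T/2)\ge\frac12\ln T$. Since $\delta$ is convex and nonnegative, $\delta(x)\ge\frac12(x-nT)_+\ln T$. Lemma 4 and Fact 3 now give
$$\mathbb E\,\mathrm{Tr}(G_j-nT)_+\le\frac{2c}{\log T},\qquad\mathbb E|\mu_A|^2\le\frac c{\ell_1}.\tag{6}$$

Define
$$\Phi_j(T)=\mathbb E\,\mathrm{Tr}\big[G_{j-1}(G_j-nT)_+\big].$$
Use $G_{r-1}\le nT'+(G_{r-1}-nT')_+$, then $\mu_A\mu_A^\dagger\le G_r$, and then (5) and (6). For every $T'>0$ this gives
$$F\le\frac{ncT'}{\ell_1}+\Phi_{r-1}(T').\tag{7}$$
Similarly, use $G_{j-1}\le nT'+(G_{j-1}-nT')_+$ and $0\le(G_j-nT)_+\le G_j$. For $j\ge1$ and $4\le T\le1/n$,
$$\begin{aligned}\Phi_j(T)&\le nT'\,\mathbb E\,\mathrm{Tr}(G_j-nT)_++\mathbb E\,\mathrm{Tr}\big[(G_{j-1}-nT')_+G_j\big]\\&\le\frac{2ncT'}{\log T}+\Phi_{j-1}(T').\end{aligned}\tag{8}$$

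Take $T_j=\sqrt{\ell_j}\in[4,1/n]$ for $1\le j<r$, and $T_r=1$. Then $\log T_j=\ell_{j+1}/2$ for $j<r$, and $\Phi_0(T_r)=0$. Apply (7) with $T'=T_1$. Then apply (8) to $\Phi_{r-j}(T_j)$ with $T'=T_{j+1}$, for $j=1,\dots,r-1$. The result is
$$F\le4nc\sum_{j=1}^r\frac{T_j}{\ell_j}=4nc\Big(\frac1{\ell_r}+\sum_{j=1}^{r-1}\ell_j^{-1/2}\Big).$$
Since $\ell_{j-1}=2^{\ell_j}\ge4\ell_j$, the last sum is at most $2\cdot2^{-\ell_r/2}\le1/\ell_r$. ∎

*Proof of Theorem 2.* Lemmas 5 and 6 show that $F\le32\,n(n+1)c/\log^{(r)}(1/n)$ in all cases.

We shift the correlation using shared randomness, as is done classically in [HLPS19]. Fix $s<N$ and put $n=N-s$. Let $\xi\in\mathbb C^M$ have i.i.d. Gaussian entries of variance $s$. Displacing both halves of $\Omega_{n,h}$ by $\xi$ and averaging over $\xi$ produces $\Omega_{N,s+h}$. Displacements are local unitaries. So $p(s+h)$ is an average of acceptance probabilities of $r$-message $c$-bit protocols on $\Omega_{n,h}$.

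The Gaussian densities are continuously differentiable in $L^1$, so we may differentiate under the average. By Lemma 3 and $n\le N$,
$$|p'(s)|\le12\sqrt{\frac c{\log^{(r)}K_N}}\cdot\frac1{\sqrt{n(n+1)}}.$$
The function $p$ is also continuous at $s=N$. Integrate over $n\in[(1-\theta)N,N]$.

If $N\le1$, the last factor integrates to at most $2\sqrt N(1-\sqrt{1-\theta})\le2\theta\sqrt N$. If $N>1$ and $\theta\le1/2$, it integrates to at most $-\ln(1-\theta)\le2\theta$. In the remaining case, the claimed bound exceeds $1$ when $c\ge1$, and $p$ is constant when $c=0$. ∎

### 5.3 Lower bound for estimation

As in the hard instance of [ALL22], we add a known reference component, so that $f$ responds to the correlation at first order. We allow rank greater than one for use in Section 6.

Let $1\le R\le d/2$ and $d'=d-R$. Let $g,h\in\mathbb C^{d'\times R}$ have i.i.d. circularly symmetric Gaussian entry pairs, with variances $1/d'$ and covariance $\theta/d'$. Let $P$ be a coordinate projector on $\mathbb C^R$ of rank $q\ge1$. Define states on $\mathbb C^d$ by
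$$V_g=\begin{pmatrix}I_R\\g\end{pmatrix},\qquad\rho\propto V_gV_g^\dagger,\qquad\sigma\propto V_hPV_h^\dagger.\tag{9}$$

**Lemma 7.** *There is a constant $C_1$ such that, for each $\theta\in[0,1]$, with probability at least $0.99$,*
$$\Big|\mathrm{Tr}(\rho\sigma)-\frac{(1+\theta)^2+R/d'}{4R}\Big|\le\frac{C_1}{R\sqrt{qd}}.$$

The proof is in Appendix B. Put
$$\theta_{R,q}=5\big(R\varepsilon+C_1/\sqrt{qd}\big),$$
and suppose that $\theta_{R,q}\le1$. The central values in Lemma 7 at $\theta=0$ and at $\theta=\theta_{R,q}$ differ by at least
$$\frac{\theta_{R,q}}{2R}>2\Big(\varepsilon+\frac{C_1}{R\sqrt{qd}}\Big).$$
So thresholding the output of a protocol for $\mathrm{IP}_\varepsilon$ identifies $\theta\in\{0,\theta_{R,q}\}$ with probability at least $2/3-0.01$.

**Lemma 8.** *Suppose an $r$-message $c$-bit protocol solves $\mathrm{IP}_\varepsilon$ on states of rank $R$ using $k$ copies, and that $\theta_{R,R}\le1$. Then, with $N=200k/(Rd')$,*
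$$c=\Omega\big(\theta_{R,R}^{-2}\,K_N\log^{(r)}K_N\big).$$

*Proof.* Give the players $\Omega_{N,\theta N}$ on $M=Rd'$ modes each. Write $\alpha=\sqrt{200k/R}\,g$ and $\beta=\sqrt{200k/R}\,h$.

Alice appends $R^2$ modes in the known coherent state of amplitude $\sqrt{200k/R}\,I_R$. She now holds the coherent state of amplitude $\sqrt{200k/R}\,V_g$, and she measures its total photon number $j$. The $j$-photon sector is the symmetric subspace of $(\mathbb C^d\otimes\mathbb C^R)^{\otimes j}$, and her state in it is $(V_g/\|V_g\|_2)^{\otimes j}$. Tracing out the factors $\mathbb C^R$ leaves $\rho^{\otimes j}$.

Given $g$, the number $j$ is Poisson with mean at least $200k$. By Chebyshev's inequality, $j\ge k$ with probability at least $0.99$. In that case she keeps $k$ copies, and otherwise she uses copies of a fixed state. Bob does the same, which gives (9) with $P=I$.

Running the protocol now distinguishes $\theta=\theta_{R,R}$ from $\theta=0$ with advantage at least $1/3-0.06>1/4$. Apply Theorem 2. ∎

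*Proof of Theorem 3.* Take $R=1$, so that the states are pure. Then $K_N=\Theta(K)$, and $\theta_{1,1}\le5(1+C_1)\varepsilon$ because $\varepsilon\ge d^{-1/2}$. Lemma 8 proves the bound for $\varepsilon\le\varepsilon_0:=1/(5+5C_1)$.

For DIPE, take $M=d$, $N=400k/d$ and $\theta\in\{0,1\}$, and append no reference modes. The directions of $\alpha$ and $\beta$ are Haar-random and independent of the norms. They are equal when $\theta=1$ and independent when $\theta=0$. With probability at least $0.98$, a given player's amplitude has squared norm at least $200k$ and yields $k$ copies. So a protocol with success probability $0.6$ has advantage at least $0.2-0.08$. Theorem 2 gives $c=\Omega(K\log^{(r)}K)$.

Finally, a protocol for $\mathrm{IP}_\varepsilon$ with $\varepsilon\le1/4$ solves DIPE with probability $0.6$ when $d$ is large. This covers $\varepsilon_0<\varepsilon\le1/4$. ∎

**Remark.** Inequality (4) also gives $F\le Mn^2$, whatever the value of $c$. The advantage is then at most $2\theta N\sqrt M$. For $\varepsilon\ge d^{-1/2}$, this recovers the sample bound $k=\Omega(\sqrt d/\varepsilon)$ of [ALL22] without cloning channels.

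## 6 Inner product estimation at high precision

In this section $\varepsilon\le d^{-1/2}$.

### 6.1 Coarse approximations

We use two known facts about measuring single copies in independent Haar-random bases.

- For $\gamma\le1$, $O(d/\gamma^2)$ copies give a Hermitian estimate of $\rho$ with operator-norm error at most $\gamma$, with probability $0.99$ [GKKT20].
- For any Hermitian $H$ chosen independently of the measurement, one copy gives an unbiased estimate of $\mathrm{Tr}(H\rho)$ with variance at most $3\|H\|_2^2$. This is the classical shadow estimate [HKP20].

**Lemma 9.** *For each integer $R\ge1$, there is a procedure using $O(dR^2)$ non-adaptive single-copy measurements that outputs an $O(dR)$-bit description of a Hermitian matrix $\hat\rho$ of trace one. With probability $0.99$, $\|\rho-\hat\rho\|_2\le4/\sqrt R$.*

*Proof.* Estimate $\rho$ within $1/R$ in operator norm, and let $\rho'$ be a state nearest to the estimate in that norm. Then
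$$\|\rho-\rho'\|_2^2\le\|\rho-\rho'\|_1\|\rho-\rho'\|\le4/R.$$

We compress $\rho'$ by Maurey's sampling argument. Fix a $1/4$-net $\mathcal N$ of the unit sphere of $\mathbb C^d$, of size at most $9^{2d}$. Every Hermitian $H$ satisfies $\|H\|\le2\max_{v\in\mathcal N}|\langle v|H|v\rangle|$. By the separating hyperplane theorem, $\rho'$ is therefore a convex combination of the matrices $\pm2|v\rangle\langle v|$ with $v\in\mathcal N$.

The average of $R$ independent samples from this combination has mean squared distance at most $4/R$ from $\rho'$. Choose $R$ terms achieving this bound, which takes $O(dR)$ bits. Finally, add a multiple of $I$ to make the trace one. This is an orthogonal projection onto an affine space containing $\rho$, so it does not increase the error. ∎

### 6.2 Analysis of the protocols

Put $X=\rho-\hat\rho$ and $Y=\sigma-\hat\sigma$. Then
$$f=\mathrm{Tr}(\hat\rho\hat\sigma)+\mathrm{Tr}(X\hat\sigma)+\mathrm{Tr}(\hat\rho Y)+\mathrm{Tr}(XY).\tag{10}$$
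Estimating the two middle terms locally is the debiasing idea of [GMR+25].

> **Algorithm 2** (parameter $R$; Bob acts symmetrically in steps 1 and 2).
> 1. Alice computes $\hat\rho$ by Lemma 9 and sends it.
> 2. In each of $R$ independent shared random bases, she measures $dR$ fresh copies. She rounds each $\hat p_i-\hat\rho_i$, independently and without bias, to an adjacent multiple of $\Delta=1/(d\sqrt R)$. She sends the resulting vector $x$. Bob's vector is $y$.
> 3. The term $\mathrm{Tr}(XY)$ is estimated by averaging $Z_d(x,y)$ over the bases.
> 4. *Simultaneous version.* The referee estimates the middle terms of (10) by averaging $Z_d(x,(\hat\sigma_i)_i)$ and $Z_d((\hat\rho_i)_i,y)$.
>
>    *Two-message version.* Bob estimates $\mathrm{Tr}(\hat\rho Y)$ from $O(1/\varepsilon^2)$ fresh classical shadows, and includes the result in his reply. Alice estimates $\mathrm{Tr}(X\hat\sigma)$ in the same way.
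> 5. The output is the resulting estimate of (10).

*Proof of the upper bounds in Theorem 4.* Condition on $\hat\rho$ and $\hat\sigma$ satisfying Lemma 9. Then $X$ and $Y$ are traceless, and $\|\hat\rho\|_2,\|\hat\sigma\|_2\le5$. By (1),
$$\mathrm{Cov}(x\mid U)\le\mathrm{diag}\big(\rho_i/(dR)+\Delta^2\big).$$
So $x$ is a sketch of $X$ at scale $O(R^{-1/2})$, and likewise $y$ is a sketch of $Y$. In particular $\mathbb Ex_i^2=O(\Delta^2)$, so each coordinate costs $O(1)$ expected bits. Steps 1 and 2 thus use $O(dR)$ expected bits and $O(dR^2)$ copies.

By Lemma 1, step 3 is unbiased with variance $O(1/(dR^3))$. The exact vector $(\hat\sigma_i)_i$ is a sketch of $\hat\sigma$ at scale $5$, and similarly for $\hat\rho$. So the referee's estimates of the middle terms are unbiased with variance $O(1/(dR^2))$.

For the simultaneous version, take $R=\lceil C_0/(\varepsilon\sqrt d)\rceil$. The cost is $O(\sqrt d/\varepsilon)$ bits.

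In the two-message version, each middle term is obtained within $\varepsilon/4$ with probability $0.99$, and Bob's estimate takes $O(\log(1/\varepsilon))$ bits. Take $R=\lceil C_0(d\varepsilon^2)^{-1/3}\rceil$. The cost is $O((d/\varepsilon)^{2/3})$ bits.

In both cases $dR^2=O(1/\varepsilon^2)$, because $d\varepsilon^2\le1$. For large $C_0$, Chebyshev's inequality gives error at most $\varepsilon$ with probability $0.9$. Truncate the communication as in Theorem 1. ∎

### 6.3 Optimality

*Proof of the lower bounds in Theorem 4.* For an unlimited number of messages and $\varepsilon\ge d^{-2}$, take
$$R=\big\lceil\tfrac14(d\varepsilon^2)^{-1/3}\big\rceil\le d/2.$$
Then $\theta_{R,R}=O(1/\sqrt{Rd})$, which is at most $1$ for large $d$. Lemma 8 gives $c=\Omega(Rd)=\Omega((d/\varepsilon)^{2/3})$.

For one message and $\varepsilon\ge d^{-3/2}$, take
$$R=\big\lceil1/(4\varepsilon\sqrt d)\big\rceil\le d/2.$$
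In (9), let $P$ project onto a uniformly random coordinate $j$, and put $\theta=\theta_{R,1}=O(d^{-1/2})$. The protocol distinguishes correlation $\theta$ from correlation $0$ with advantage at least $1/4$. Fix shared randomness that retains this advantage.

Alice's message $W$ is a randomized function of $g$. Bob's output is a randomized function of $(W,j,h_j)$, where $h_j$ is column $j$ of $h$. The relative entropy between the laws of this triple at $\theta$ and at $0$ is $\frac1R\sum_jI(W;h_j)$.

We use the Gaussian strong data processing inequality (see [HLPS19]). It states that if $(x,y)$ consists of i.i.d. Gaussian pairs with correlation $\theta$, and $W-x-y$ is a Markov chain, then $I(W;y)\le\theta^2I(W;x)$. The columns $g_j$ are independent, so
$$\frac1R\sum_jI(W;h_j)\le\frac{\theta^2}R\sum_jI(W;g_j)\le\frac{\theta^2c\ln2}R.$$
By Pinsker's inequality, the left side is at least $1/8$. Hence $c=\Omega(Rd)=\Omega(\sqrt d/\varepsilon)$. ∎

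## Appendix A. Proof of Lemma 1

For a Haar-random unit vector $u$, the operator $\mathbb E|u\rangle\langle u|^{\otimes j}$ is the sum of all permutation operators divided by $d(d+1)\cdots(d+j-1)$. The case $j=2$ gives the mean of $Z_b$. If $|\mathrm{Tr}H|\le a$ and $\|H\|_2\le a$, then $|\mathrm{Tr}H^j|\le a^j$ for all $j\ge1$. So the case $j=4$ gives
$$\mathbb EH_i^4\le24a^4/d^4.\tag{11}$$

Let $v_i$ and $v_i'$ be the covariance bounds for $x$ and $y$. By conditional independence,
$$\mathrm{Var}\Big(\sum_{i\le b}x_iy_i\,\Big|\,U\Big)\le\sum_{i\le b}\big(X_i^2v_i'+Y_i^2v_i+v_iv_i'\big).$$
By (11) and Cauchy–Schwarz, the right side has expectation $O(ba^2a'^2/d^4)$.

It remains to bound the variance of $\sum_{i\le b}X_iY_i$. Each term has $L^2$ norm $O(aa'/d^2)$. Given $u_1$, the vector $u_2$ is Haar-random in $u_1^\perp$. The second-moment formula in that subspace gives
$$d(d-1)\,\mathbb E[X_2Y_2\mid u_1]=\mathrm{Tr}X\,\mathrm{Tr}Y+\mathrm{Tr}(XY)+Q,$$
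where
$$Q=2X_1Y_1-X_1\mathrm{Tr}Y-Y_1\mathrm{Tr}X-(XY+YX)_1.$$
By (11), $Q$ has $L^2$ norm $O(aa'/d)$. Hence $|\mathrm{Cov}(X_1Y_1,X_2Y_2)|=O(a^2a'^2/d^5)$. Since $b\le d$, the sum has variance $O(ba^2a'^2/d^4)$. Add the two contributions and multiply by $d^2(d+1)^2/b^2$. ∎

## Appendix B. Proof of Lemma 7

We have $R\,\mathrm{Tr}(\rho\sigma)=Z/(D_1D_2)$, where
$$Z=\frac1q\|(I+g^\dagger h)P\|_2^2,\qquad D_1=1+\frac{\|g\|_2^2}R,\qquad D_2=1+\frac{\|hP\|_2^2}q.$$
The variables $D_1$ and $D_2$ are at least $1$, have mean $2$, and have variance at most $1/(qd')$.

The $(i,j)$ entry of $g^\dagger h$ has mean $\theta\delta_{ij}$ and variance $1/d'$. Therefore
$$\mathbb EZ=(1+\theta)^2+R/d'\le5.$$

As a function of $(g,h)$, the variable $Z$ satisfies
$$|\nabla Z|^2\le\frac4q\big(\|g\|^2+\|h\|^2\big)Z,\qquad Z\le(1+\|g\|\|h\|)^2.$$
Since $R\le d'$, the operator norms of the Gaussian matrices $g$ and $h$ have bounded moments of every fixed order. The real coordinates of $(g,h)$ have covariance at most $I/d'$. The Gaussian Poincaré inequality thus gives
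$$\mathrm{Var}\,Z\le\mathbb E|\nabla Z|^2/d'=O(1/(qd)).$$

By Chebyshev's inequality, with probability $0.99$ all three variables are within $O(1/\sqrt{qd})$ of their means. The lemma follows from
$$\Big|\frac Z{D_1D_2}-\frac{\mathbb EZ}4\Big|\le|Z-\mathbb EZ|+5\big(|D_1-2|+|D_2-2|\big).\qquad∎$$
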